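\documentclass[letterpaper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,comma,round]{natbib}

\newcommand{\mfP}{\mathsf{P}}
\newcommand{\hh}{\mathrm{h}}
\newcommand{\aw}{\mathrm{a}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\bdelta}{\boldsymbol{\delta}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\beps}{\boldsymbol{\epsilon}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bone}{\boldsymbol{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\hy}{\text{-}}
\DeclareMathOperator{\spn}{span}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{Ranking by points: one schedule identifies the model}
\author{Claude}
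\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Requiring each player's point count to be sufficient for that player's skill on every schedule is known to force a constant-sum rule and the adjacent categories model, when the points are rational and the outcomes depend smoothly on the skill difference. We reach the same conclusion from the sufficiency of the whole league table on a single schedule, without smoothness, and we find how large that schedule must be. With integer points and a win worth $N\ge2$, it is enough that everyone meets $N+1$ opponents and hosts two of them; in general $N$ opponents are not enough. Our characterization also covers real points, arbitrary skill spaces and models that do not depend on a skill difference. In particular, it identifies the only models for which the three-point football table is sufficient. Finally, we show that among log-concave models the order alone suffices: on double round-robins, either the estimated skills never contradict the points, which happens exactly for the constant-sum adjacent categories model, or some seasons reverse a proportion of the pairs that tends to one.
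\end{abstract}

\section{Introduction}\label{Sec:Intro}

A league awards $\xi_y$ points for each of $L$ ordered outcomes $y$ and reduces a season to its \emph{table}, the list of the players' accumulated scores. A statistician would instead fit an outcome model and estimate a skill for each player. The reduction loses nothing when the table is a sufficient statistic for the skills, and we want to know for which models this is so.

\citet[Lemma~1]{Szczecinski26} proved that the score is sufficient exactly when every match distributes the same number of points and the outcomes follow the adjacent categories (AC) model with slopes $\xi_y$. That result requires each score separately to be sufficient for its player's skill, and requires this on all schedules, including those which repeat a fixture arbitrarily often. It assumes rational points and outcome probabilities that are differentiable functions of a scalar skill difference. A league, however, has one schedule, usually with no fixture repeated at the same venue, and it publishes all the scores. The lemma does not say whether that table is sufficient. The distinction matters: in a four-team football group the $(0\hy1\hy3)$ table is sufficient for an AC model, although the rule is not constant-sum.

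We characterize sufficiency of the table on one given schedule, under none of these assumptions. The points rule enters through an integer $r$, its \emph{order}, which is two or three for the familiar rules. A constant-sum rule needs $r$ matches per player, and an arbitrary rule needs $r+1$ opponents per player, together with mild conditions on the fixtures. Neither number can be lowered. For rational points we then deduce, rather than assume, that skill is one-dimensional. For binary outcomes on a round-robin this is the theorem of \citet{Buhlmann63}. Rules that are not constant-sum are harder because points must be transferred along paths of even length, and we prove a sharp lemma on packing such paths.

We also ask whether sufficiency can be replaced by the requirement that the points give the same \emph{order} as the estimated skills. The AC model meets it on a double round-robin \citep[Corollary~1]{Szczecinski26}. We prove the converse for log-concave models: under any other combination of model and rule, there are seasons in which almost all pairs are reversed.

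Section~\ref{Sec:Model} sets out the problem and states the main result (Theorem~\ref{Thm:main}). Section~\ref{Sec:Estimation} treats the estimated skills, Sec.~\ref{Sec:Examples} applies the results to existing formats, and Sec.~\ref{Sec:Conclusions} summarizes them. The two theorems are proved in the appendices.

\section{Models and league tables}\label{Sec:Model}

There are $M$ players and $L\ge2$ outcomes $y\in\{0,\ldots,L-1\}$. When one participant obtains $y$, the other obtains $\bar y=L-1-y$. A \emph{schedule} is a finite list of matches, each with a host and a different visitor. We view it as a multigraph whose vertices are the players and whose edges are the matches. A \emph{season} $\by$ assigns an outcome to every match.

\subsection{Point counting and the order of a rule}\label{Sec:rule}

A \emph{points rule} $\bxi$ consists of real numbers $0=\xi_0\le\ldots\le\xi_{L-1}$ with $\xi_{L-1}>0$. It is \emph{constant-sum} if $\xi_y+\xi_{\bar y}$ does not depend on $y$, and we use this term for other vectors in $\R^L$ too. It is \emph{rational} if all the ratios $\xi_y/\xi_{L-1}$ are rational. If player $i$ obtains the outcome $y$ in $k_{y;i}$ matches, the score of $i$ is $s_i=\sum_y\xi_yk_{y;i}$. The table is $(s_1,\ldots,s_M)$.

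Over a few matches the score may reveal other totals than its own. For $q\ge1$, let $V_q$ be the linear space of vectors $\bphi\in\R^L$ such that, for all outcomes $y_1,\ldots,y_q$ and $y'_1,\ldots,y'_q$,
\begin{align}\label{Vq}
 \sum_{t=1}^q\xi_{y_t}=\sum_{t=1}^q\xi_{y'_t}
 \quad\implies\quad
 \sum_{t=1}^q\phi_{y_t}=\sum_{t=1}^q\phi_{y'_t}.
\end{align}
These are the Freiman homomorphisms of order $q$ on the set of points \citep[Sec.~5.3]{Tao06}. Each $V_q$ contains $\bxi$ and $\bone=[1,\ldots,1]$. Appending one outcome to both lists shows that $V_{q+1}\subseteq V_q$, so the spaces eventually equal $V_\infty=\bigcap_qV_q$. The \emph{order} $r$ of the rule is the smallest $q\ge2$ with $V_q=V_\infty$.

\begin{lemma}[Order of a rule]\label{Lem:order}
We have $\dim V_\infty=1+\dim_\Q\spn_\Q\{\xi_0,\ldots,\xi_{L-1}\}$. Thus $V_\infty=\spn\{\bone,\bxi\}$ if and only if the rule is rational. If the points are integers and $\xi_{L-1}=N\ge2$, then $r\le N$.
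\end{lemma}

\begin{proof}
Splitting an integer vector into its positive and negative parts shows that $V_\infty$ is the orthogonal complement of the integer vectors $\beps$ with $\sum_y\epsilon_y=\sum_y\epsilon_y\xi_y=0$. Since $\xi_0=0$, the $\Q$-linear map $\beps\mapsto(\sum_y\epsilon_y,\sum_y\epsilon_y\xi_y)$ on $\Q^L$ has rank $1+\dim_\Q\spn_\Q\{\xi_y\}$, which gives the dimension. With integer points, $N$ outcomes $y$ earn as much as $\xi_y$ outcomes $L-1$ together with $N-\xi_y$ outcomes $0$. Hence $\bphi\in V_N$ satisfies $N\phi_y=\xi_y\phi_{L-1}+(N-\xi_y)\phi_0$ and lies in $\spn\{\bone,\bxi\}$.
\end{proof}

\subsection{Outcome models and sufficiency}\label{Sec:sufficiency}

The skills belong to an arbitrary non-empty set $\Theta$; they could, for example, be pairs of attacking and defensive abilities. A \emph{model} gives the probability $\mfP_y(\theta,\theta')>0$ that a host of skill $\theta$ obtains $y$ against a visitor of skill $\theta'$. Given the skills, the matches are independent. The table is \emph{sufficient} if, for any two seasons with the same table, the ratio of their probabilities does not depend on $\btheta\in\Theta^M$.

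A \emph{difference model} has $\Theta=\R$ and $\mfP_y(\theta,\theta')=\mfP^\hh_y(\theta-\theta')$, where the functions $\mfP^\hh_y$ are Lebesgue measurable and not all constant. The AC model with intercepts $\alpha_y$ and slopes $\bdelta$ is
\begin{align}\label{AC}
 \mfP^\hh_y(z)\propto\exp(\alpha_y+\delta_yz).
\end{align}
Throughout, $\propto$ hides a factor that does not depend on $y$.

\citet{Szczecinski26} asks that each $s_i$ be sufficient for $\theta_i$ at all values of the other skills. By changing the skills one at a time, we see that this implies sufficiency of the table. Our hypothesis is therefore the weaker one even on a fixed schedule.

\subsection{One schedule identifies the model}\label{Sec:main}

Some condition on the schedule is needed, since the table of a very short season may reveal every result. For $q\ge2$, we call a schedule \emph{$q$-rich} for the rule if at least one of the following holds.
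\begin{itemize}
\item[(R1)] The rule is constant-sum, and every player plays at least $q$ matches, meets at least two different opponents, and hosts at least once.
\item[(R2)] For some $d\ge3$ and $k\ge1$ with $k(d-1)\ge q$, every player meets at least $d$ opponents at least $k$ times each. Moreover, either every player hosts at least two different opponents, or every two players meet.
\end{itemize}
The schedule need not be balanced or connected, and the conditions do not involve $M$.

\begin{theorem}[Sufficiency of the table on one schedule]\label{Thm:main}
Let $\bxi$ be any points rule, of order $r$, and consider the form
\begin{align}\label{general}
 \mfP_y(\theta,\theta')\propto\exp\bigl(\alpha_y+\phi_y(\theta)+\phi_{\bar y}(\theta')\bigr),
\end{align}
with real constants $\alpha_y$ and a map $\bphi:\Theta\to\R^L$.
\begin{itemize}
\item[(i)] If the table is sufficient on a $q$-rich schedule, the model has the form \eqref{general} with $\bphi(\Theta)\subseteq V_q$.
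\item[(ii)] If the model has the form \eqref{general} with $\bphi(\Theta)\subseteq V_n$, the table is sufficient on every schedule with at most $n$ matches per player.
\item[(iii)] On any one $r$-rich schedule, the table is sufficient if and only if the model has the form \eqref{general} with $\bphi(\Theta)\subseteq V_\infty$. For a rational rule this means that, for some $u:\Theta\to\R$,
\begin{align}\label{points.model}
 \mfP_y(\theta,\theta')\propto\exp\bigl(\alpha_y+\xi_y\,u(\theta)+\xi_{\bar y}\,u(\theta')\bigr).
\end{align}
\end{itemize}
\end{theorem}

\begin{proof}
See Appendix~\ref{App:main}.
\end{proof}

In \eqref{points.model} a skill acts only through the number $u(\theta)$. If the rule is constant-sum, \eqref{points.model} is the AC model in $u(\theta)-u(\theta')$, so the dependence on a difference is part of the conclusion. Parts (i) and (ii) also settle short seasons: under (R1), if everyone plays the same number $n\ge2$ of matches, we may take $q=n$ and the two conditions coincide, whatever the value of $r$.

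\begin{corollary}[Difference models]\label{Cor:difference}
If the table is sufficient for a difference model on a $q$-rich schedule, the model is \eqref{AC} with constant-sum slopes $\bdelta\in V_q$. Conversely, \eqref{AC} with constant-sum slopes $\bdelta\in V_n$ makes the table sufficient on every schedule with at most $n$ matches per player.

In particular, for a rational rule and any one $r$-rich schedule, the table is sufficient if and only if the rule is constant-sum and the model is \eqref{AC} with $\bdelta=c\,\bxi$, $c\ne0$.
\end{corollary}

\begin{proof}
Start from \eqref{general}. We may subtract $\bphi(0)$ from $\bphi(\theta)$ by changing the intercepts, and then subtract $\phi_0(\theta)\bone$ by changing the normalization. Thus $\bphi(0)=0$ and $\phi_0\equiv0$, and still $\bphi(\theta)\in V_q$. The log-odds of $y$ against $0$ agree at $(\theta-\theta',0)$ and at $(\theta,\theta')$, so
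\begin{align*}
 \phi_y(\theta-\theta')=\phi_y(\theta)+\phi_{\bar y}(\theta')-\phi_{L-1}(\theta').
\end{align*}
At $\theta=\theta'$ this gives $\phi_y+\phi_{\bar y}=\phi_{L-1}$, and therefore $\phi_y(\theta-\theta')=\phi_y(\theta)-\phi_y(\theta')$. The function $\phi_y$ equals $\log(\mfP^\hh_y/\mfP^\hh_0)$ up to a constant, so it is measurable. A measurable additive function is linear. Hence $\bphi(\theta)=\theta\bdelta$, where $\bdelta\in V_q$ is constant-sum, and \eqref{general} becomes \eqref{AC}. For the converse, apply Theorem~\ref{Thm:main}(ii) to $\bphi(\theta)=\theta\bdelta$.

For a rational rule and $q=r$, Lemma~\ref{Lem:order} and $\delta_0=0$ give $\bdelta=c\,\bxi$. The model is not constant, so $c\ne0$ and $\bxi$ is constant-sum.
\end{proof}

The constant $c$ fixes only the unit and the orientation of the skills. Corollary~\ref{Cor:difference} therefore yields the conclusion of \citet[Lemma~1]{Szczecinski26} from one schedule. By Lemma~\ref{Lem:order} and (R2) with $k=1$, when the points are integers and a win is worth $N\ge2$, it applies as soon as everyone meets $N+1$ opponents and hosts two of them.

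\paragraph{The thresholds.}
Neither the number of matches in (R1) nor the product $k(d-1)$ in (R2) can be improved.

\begin{proposition}[Sharpness]\label{Prop:sharp}
(i) Let the rule be rational and constant-sum, and let $2\le n<r$. On every schedule with at most $n$ matches per player, the table is sufficient for an AC model with $\bdelta\notin\spn\{\bone,\bxi\}$.

(ii) Let $d\ge3$, $k\ge1$ and $N=k(d-1)+1$. The rule $(0\hy1\hy N)$ has order $N$ and is not constant-sum. Nevertheless, when $d+1$ players meet each other $k$ times, its table is sufficient for the AC model with $\bdelta=[0,1,2]$.
\end{proposition}

\begin{proof}
For (i), take $\bdelta\in V_n\setminus V_\infty$. It is constant-sum because it lies in $V_2$ and $\xi_y+\xi_{\bar y}=\xi_0+\xi_{L-1}$. Now apply Corollary~\ref{Cor:difference}.

For (ii), note that $N\ge3$, so the rule is not constant-sum. The integer vectors orthogonal to $\bone$ and $\bxi$ are the multiples of $[N-1,-N,1]$, so $r=N$. Let $t_i=k_{1;i}$ count the draws of $i$. The score $s_i$ determines $t_i$ modulo $N$. The total $\sum_is_i$ determines $\sum_it_i$, since a draw distributes $2$ points and any other match $N$. Between two seasons with the same table, the changes in the $t_i$ are thus multiples of $N$ with sum zero. Unless they all vanish, some difference $t_i-t_j$ changes by at least $2N$. This is impossible: the matches between $i$ and $j$ cancel in that difference, so $|t_i-t_j|\le k(d-1)<N$ in both seasons. The table therefore determines everyone's draws and wins, and hence the $(0\hy1\hy2)$ table, which is sufficient by Corollary~\ref{Cor:difference}.
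\end{proof}

\paragraph{The venue.}
The hosting conditions serve only to show that the same $\bphi$ applies at home and away. They can be omitted for venue-neutral models, in which $\mfP_y(\theta,\theta')=\mfP_{\bar y}(\theta',\theta)$. They cannot simply be omitted in general: if no host ever visits, the table remains sufficient when \eqref{points.model} uses different functions $u$ for the two participants.

\subsection{Relation to other characterizations}\label{Sec:related}

\citet{Buhlmann63} showed that sufficiency of the win counts on a round-robin leads to the model of \citet{Bradley52}. The argument, as presented by \citet[Sec.~2.4]{Hamilton23}, reverses a cycle of three wins. Our exchanges of results extend that reversal and the alternating moves used for contingency tables with fixed margins \citep{Diaconis98}. With several outcomes one must also realize the identities \eqref{Vq} inside the given schedule, and this is where the thresholds arise. \citet{Andersen77} studied the corresponding question for item responses.

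The model \eqref{points.model} itself is known. \citet{Hamilton21}, extending a football model of Firth, derive it by maximum entropy and note that the points are sufficient in it. Constant-sum cases appear in \citet{Davidson70} and \citet{Whelan21}. Theorem~\ref{Thm:main} supplies the converse. This does not follow from the fact that a canonical statistic determines its exponential family, because sufficiency on one schedule need not make the log-likelihood linear in the scores, as Proposition~\ref{Prop:sharp} shows.

\section{Estimating and ordering the skills}\label{Sec:Estimation}

A league may accept a loss of information as long as the order is right. We now show that this does not enlarge the class of acceptable log-concave models.

\subsection{The estimate}

Take a difference model and write $\ell^\hh_y(z)=\log\mfP^\hh_y(z)$ for the host's log-likelihood and $\ell^\aw_y(z)=\ell^\hh_{\bar y}(-z)$ for the visitor's. We call the model \emph{log-concave} if each $\ell^\hh_y$ is concave and differentiable; its derivative $\dot\ell^\hh_y$ is then continuous. All AC models are log-concave, as are the cumulative logit and probit models \citep{Pratt81}.

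In a double round-robin, each player $i$ hosts each $j\ne i$ once and obtains an outcome $y_{i,j}$. For a fixed prior precision $\gamma>0$, the maximum a posteriori estimate $\hat\btheta$ is the unique maximizer of the strictly concave function
\begin{align}\label{MAP}
 \sum_{i\ne j}\ell^\hh_{y_{i,j}}(\theta_i-\theta_j)-\frac{\gamma}{2}\sum_i\theta_i^2 .
\end{align}

\subsection{When the score contradicts the skill order}

A pair is \emph{reversed} if $(s_i-s_j)(\hat\theta_i-\hat\theta_j)<0$, so ties do not count. Let $\rho_M$ be the largest proportion of reversed pairs over all seasons of the double round-robin with $M$ players.

\begin{theorem}[No pair or almost every pair]\label{Thm:order}
Fix a real points rule, a log-concave difference model and $\gamma>0$. If the rule is constant-sum and the model is \eqref{AC} with $\bdelta=c\,\bxi$, $c>0$, then $\rho_M=0$ for all $M\ge2$. In every other case, $\rho_M\to1$ as $M\to\infty$.
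\end{theorem}

\begin{proof}
See Appendix~\ref{App:order}.
\end{proof}

The first alternative is due to \citet[Corollary~1]{Szczecinski26}, following \citet{Zermelo29} and \citet{Davidson70}. The second is its converse. It applies to the probit model with any rule, and to the $(0\hy1\hy3)$ rule with any log-concave difference model.

\section{Examples}\label{Sec:Examples}

\subsection{Rules and schedules in use}

Table~\ref{tab:rules} lists the five rules examined by \citet{Szczecinski26}. Four of them have consecutive integers as their values, and the identities $(x-1)+(x+1)=x+x$ give $r=2$. The order of the three-point rule comes from Proposition~\ref{Prop:sharp}(ii).

\begin{table}[ht]
\centering
\caption{Points rules and the difference models for which their table is sufficient on an $r$-rich schedule. Among general models, the answer is \eqref{points.model} in every row.}
\label{tab:rules}
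\smallskip
{\small
\begin{tabular}{llccl}
\hline
League & $\bxi$ & const.-sum & $r$ & difference models\\
\hline
Football, two points & $(0\hy1\hy2)$ & yes & 2 & AC, $\bdelta=c\,\bxi$\\
Football, three points & $(0\hy1\hy3)$ & no & 3 & none\\
National Hockey League & $(0\hy1\hy2\hy2)$ & no & 2 & none\\
Swedish Hockey League & $(0\hy1\hy2\hy3)$ & yes & 2 & AC, $\bdelta=c\,\bxi$\\
SuperLega & $(0\hy0\hy1\hy2\hy3\hy3)$ & yes & 2 & AC, $\bdelta=c\,\bxi$\\
\hline
\end{tabular}}
\end{table}

Football has formats on both sides of the threshold.
\begin{itemize}
\item A double round-robin of at least four teams is $3$-rich. So is the league phase of the Champions League, in which each team meets eight opponents and hosts four. Their tables are sufficient for no difference model.
\item A single round-robin of four teams, as in a World Cup group, is only $2$-rich. By Corollary~\ref{Cor:difference} and Proposition~\ref{Prop:sharp}(ii), its three-point table is sufficient for exactly the same difference models as the two-point table.
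\item Five teams already suffice for the failure. Against the remaining three, let team $1$ draw three times, and let team $2$ win once and lose twice. Exchanging their results preserves the table. Under \eqref{AC} with $\bdelta=[0,1,2]$, the ratio of the probabilities of the two seasons is a constant times $\exp(\theta_1-\theta_2)$.
\end{itemize}

\subsection{Irrational points}

For the rule $[0,t,1-t,1]$ with irrational $t\in(0,\tfrac12)$, Lemma~\ref{Lem:order} gives $\dim V_\infty=3$, so $V_\infty$ consists of all constant-sum vectors. The table is then sufficient for every AC model with constant-sum slopes, on every schedule. Rationality is thus needed to identify the slopes with the points, and $V_\infty$ describes exactly the freedom left without it.

\section{Conclusions}\label{Sec:Conclusions}

We have asked what a league assumes about its matches when it treats its own table as a complete summary. We found the following.
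\begin{itemize}
\item Sufficiency on one $r$-rich schedule determines the class of models, for any real rule and any skill space (Theorem~\ref{Thm:main}). For rational points and difference models, it already forces a constant-sum rule and the AC model (Corollary~\ref{Cor:difference}).
\item The thresholds of $r$ matches for constant-sum rules and $r+1$ opponents for arbitrary rules are sharp (Proposition~\ref{Prop:sharp}).
\item Among log-concave difference models, the absence of reversed pairs on double round-robins gives the same characterization (Theorem~\ref{Thm:order}).
\end{itemize}

Two limits should be noted. On a schedule that is not $r$-rich, the necessary and the sufficient conditions of Theorem~\ref{Thm:main} may differ, and we do not classify all such schedules. Also, Theorem~\ref{Thm:order} concerns the worst season, so it is compatible with the close agreement that \citet{Szczecinski26} observed in real leagues.

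\appendix
\section{Proof of Theorem~\ref{Thm:main}}\label{App:main}

We first find certain paths and cycles in the schedule. We then change the results along them without changing the table, and read off the constraints on the model.

\subsection{Paths and cycles in the schedule}

We use the pendant-pair theorem of \citet{Queyranne98}, which extends a result of \citet{Mader72} on graphs. Let $S$ be a finite set with $|S|\ge2$, and let $g$ be a real function on its subsets with $g(X)=g(S\setminus X)$ and $g(X)+g(Y)\ge g(X\cap Y)+g(X\cup Y)$. The theorem states that there are distinct $i,j\in S$ such that $g(X)\ge g(\{i\})$ whenever $i\in X$ and $j\notin X$. We need its standard consequence for hypergraphs.

\begin{lemma}\label{Lem:pendant}
Let $\mathcal E$ be a finite family of subsets of a finite non-empty set $S$, with repetitions allowed. Suppose each member has at least two elements and each element of $S$ lies in at least $q\ge1$ members. Then, in the bipartite incidence graph of $S$ and $\mathcal E$, some two distinct elements of $S$ are joined by $q$ paths no two of which share a member of $\mathcal E$.
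\end{lemma}

\begin{proof}
Let $g(X)$ count the members that meet both $X$ and $S\setminus X$. This cut function satisfies the two conditions above, and $g(\{i\})\ge q$ for all $i$. Take the pair $i,j$ given by the theorem. Suppose that deleting some members disconnects $i$ from $j$, and let $X\subseteq S$ contain the elements still reachable from $i$. Every member counted by $g(X)$ was deleted, and there are at least $q$ of them. The integral max-flow min-cut theorem, with capacity one on the members and no bound on the elements, gives the paths.
\end{proof}

The next lemma is the source of the sharp threshold in (R2). The set $S$ in its proof is a case of the construction of \citet{Favaron85}.

\begin{lemma}[Even paths]\label{Lem:even}
In a finite simple graph of minimum degree at least $d\ge2$, some two distinct vertices are joined by $d-1$ edge-disjoint paths of even length.
\end{lemma}

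\begin{proof}
Choose a vertex set $S$ maximizing $3|S|-2e(S)$, where $e(S)$ counts the edges inside $S$. It is non-empty. A vertex of $S$ has at most one neighbor in $S$, since otherwise removing it would increase the objective. A vertex outside $S$ has at least two neighbors in $S$, since otherwise adding it would increase the objective.

For each outside vertex, put the set of its neighbors in $S$ into $\mathcal E$. Every member has at least two elements, and every element of $S$ lies in at least $d-1$ members. The incidence graph consists of the edges between $S$ and its complement. Lemma~\ref{Lem:pendant} gives $d-1$ paths in it between two vertices of $S$. They have even length. They share no outside vertex, and hence no edge.
\end{proof}

Paths and cycles in a schedule repeat neither players nor matches, and two matches between the same players form a cycle of length two. A path or cycle is \emph{admissible} if its length is even or the rule is constant-sum. A player on a cycle is \emph{mixed} if they host exactly one of their two matches on it.

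\begin{lemma}\label{Lem:schedule}
A $q$-rich schedule contains (a) an admissible cycle with a mixed player, (b) an admissible cycle of length at least three, and (c) $q$ admissible paths between two distinct players, no two of which share a match.
\end{lemma}

\begin{proof}
Under (R1), all paths and cycles are admissible. Moving repeatedly from a host to one of their visitors produces a cycle on which everyone is mixed, giving (a). Everyone has two different opponents, which gives (b). For (c), apply Lemma~\ref{Lem:pendant} with the matches as two-element members.

Assume (R2), and join two players in a simple graph when they meet at least $k$ times. Lemma~\ref{Lem:even} gives $d-1$ edge-disjoint even paths in this graph. Each can be realized $k$ times with different matches, which gives (c). The last vertex of a longest path in the graph has at least three neighbors, all on that path. Two of them are at even distance along the path, and they close an even cycle of length at least four. This gives (b).

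For (a), suppose first that every two players meet, so that there is a triangle. Hosts and visitors cannot alternate around an odd cycle, so the triangle has a mixed player. Replace the match opposite that player by a two-match path through a fourth player, who exists because $d\ge3$. The resulting cycle has length four and keeps the mixed player.

Suppose instead that everyone hosts two different opponents. Take a longest path $i_1,\ldots,i_m$ on which each player hosts the next. Then $i_m$ hosts two players $i_a,i_b$ with $a<b\le m-1$. If $b=m-1$, the players $i_{m-1}$ and $i_m$ host each other, which is the required cycle. Otherwise, two of the three distinct indices $a,b,m-1$ have the same parity. The segment of the path between them, closed through $i_m$, is an even cycle. The segment has an interior player, who is mixed.
\end{proof}

\subsection{Exchanges that preserve the table}

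Let $i_0,\ldots,i_m$ be an admissible path, or an admissible cycle with $i_m=i_0$, and let $y,y'$ be any outcomes. We define two seasons. In the first, the outcome of $i_{t-1}$ in the $t$-th match is $y$ for odd $t$ and $\overline{y'}$ for even $t$. The second is defined in the same way with $y$ and $y'$ interchanged. All other matches have the same results in both. We call this pair of seasons an \emph{exchange}.

For $0<t<m$, the player $i_t$ obtains the same two outcomes in both seasons, in opposite orders: $\bar y$ and $\overline{y'}$ for odd $t$, and $y'$ and $y$ for even $t$. That player's score is unchanged. Comparing the first season with the second, $i_0$ gains $\xi_y-\xi_{y'}$ in the first match. In the last match, $i_m$ gains $\xi_{y'}-\xi_y$ if $m$ is even. If $m$ is odd, $i_m$ gains $\xi_{\bar y}-\xi_{\overline{y'}}$, which is the same number because the rule is then constant-sum.

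Thus an exchange on a cycle preserves the table, and an exchange on a path only transfers $\xi_y-\xi_{y'}$ points between its ends.

\subsection{Constraints on the model}

Assume that the table is sufficient on a $q$-rich schedule. Fix a reference skill $o\in\Theta$ and put
\begin{align*}
 f_y(\theta,\theta')=\log\frac{\mfP_y(\theta,\theta')}{\mfP_y(o,o)},\qquad
 \phi^\hh_y(\theta)=f_y(\theta,o),\qquad
 \phi^\aw_y(\theta)=f_{\bar y}(o,\theta).
\end{align*}
Let $F_{\btheta}(\by)$ be the sum, over all matches, of $f_y(\theta_i,\theta_j)$, where $i$ is the host, $j$ the visitor and $y$ the host's outcome. Sufficiency says that
\begin{align}\label{F.equal}
 F_{\btheta}(\by)=F_{\btheta}(\by')\quad\text{for all $\btheta$, whenever $\by$ and $\by'$ have the same table.}
\end{align}
Note that $f_y(o,o)=0$. Hence, if one player has skill $\theta$ and all others have skill $o$, only that player's matches contribute. Each contributes $\phi^\hh_y(\theta)$ or $\phi^\aw_y(\theta)$, according to the player's venue and own outcome $y$.

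First, we compare the venues. Take the cycle of Lemma~\ref{Lem:schedule}(a), numbered so that $i_1$ is mixed. Give $i_1$ the skill $\theta$ and everyone else the skill $o$. For an exchange on this cycle, \eqref{F.equal} reads
\begin{align*}
 \phi^\hh_{\bar y}(\theta)+\phi^\aw_{\overline{y'}}(\theta)
 =\phi^\hh_{\overline{y'}}(\theta)+\phi^\aw_{\bar y}(\theta).
\end{align*}
Since $y$ and $y'$ are arbitrary, $\phi^\aw_y(\theta)-\phi^\hh_y(\theta)$ does not depend on $y$.

Second, we separate the two skills. Take an exchange $\by,\by'$ on the cycle of Lemma~\ref{Lem:schedule}(b), and a match of that cycle with host $i$ and visitor $j$. By the choice of the exchange, the host's outcomes $x,x'$ in this match can be any pair. Let $D(\theta,\theta')$ be $F_{\btheta}(\by)-F_{\btheta}(\by')$ when $\theta_i=\theta$, $\theta_j=\theta'$ and the other skills are $o$. By \eqref{F.equal},
\begin{align*}
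 D(\theta,\theta')-D(\theta,o)-D(o,\theta')=0.
\end{align*}
Every match involving at most one of $i,j$ cancels from the left-hand side. The cycle has length at least three, so it contains only one match between $i$ and $j$. What remains says that
\begin{align*}
 f_x(\theta,\theta')-f_x(\theta,o)-f_x(o,\theta')
 =f_x(\theta,\theta')-\phi^\hh_x(\theta)-\phi^\aw_{\bar x}(\theta')
\end{align*}
does not depend on $x$. Together with the first step, this gives \eqref{general} with $\alpha_y=\log\mfP_y(o,o)$ and $\bphi=\bphi^\hh$.

Third, we show that $\bphi(\theta)\in V_q$. Let $\sum_{t=1}^q\xi_{y_t}=\sum_{t=1}^q\xi_{y'_t}$, and take the $q$ paths of Lemma~\ref{Lem:schedule}(c), from $i$ to $j$. Make the exchange of $y_t$ and $y'_t$ on the $t$-th path. The paths share no match, so all these exchanges can be made at once. The transfers add up to zero, so the table is preserved. Give $i$ the skill $\theta$ and everyone else the skill $o$. Then only the first match of each path contributes to the difference of the two sides of \eqref{F.equal}, and by the first step its venue is irrelevant. Hence $\sum_t[\phi_{y_t}(\theta)-\phi_{y'_t}(\theta)]=0$, which proves (i).

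For (ii), the log-probability of a season under \eqref{general} is
\begin{align*}
 \sum_i\sum_yk_{y;i}\,\phi_y(\theta_i)
\end{align*}
plus a term free of the skills and a term free of the results. Player $i$ plays at most $n$ matches and $\bphi(\theta_i)\in V_n$, so the inner sum depends on the season only through $s_i$. The table is therefore sufficient.

Part (iii) follows from (i) and (ii), since $V_r=V_\infty\subseteq V_n$ for every $n$. For a rational rule, Lemma~\ref{Lem:order} gives $\bphi(\theta)=u(\theta)\bxi+v(\theta)\bone$, and $v$ is absorbed by the normalization. \qed

\section{Proof of Theorem~\ref{Thm:order}}\label{App:order}

In the first case, \eqref{MAP} equals $c\sum_is_i\theta_i$ plus a symmetric function of $\btheta$. Swapping $\hat\theta_i$ and $\hat\theta_j$ cannot increase it, so no pair is reversed. From now on, assume that we are not in the first case.

\paragraph{Identifiability.}
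For every $z_0$, the concave function $z\mapsto\sum_y\mfP^\hh_y(z_0)\ell^\hh_y(z)$ has $z_0$ as its only maximizer. Indeed, by Gibbs' inequality, $z$ is a maximizer exactly when $\mfP^\hh_y(z)=\mfP^\hh_y(z_0)$ for all $y$. Suppose this holds for some $z\ne z_0$. At the midpoint, each probability is at least $\mfP^\hh_y(z_0)$ by concavity, and hence equal to it because the probabilities sum to one. A concave function with the same value at three points is maximal there. Thus $\mfP^\hh_y\le\mfP^\hh_y(z_0)$ everywhere, for all $y$, and the model is constant, which is excluded.

\paragraph{A change that raises the score and lowers the gradient.}
We claim that there are reals $z_1,z_2$ and integers $\epsilon^{v,p}_y$, indexed by $v\in\{\hh,\aw\}$, $p\in\{1,2\}$ and $y$, such that $\sum_y\epsilon^{v,p}_y=0$ for each $v,p$ and
\begin{align}\label{AB}
 A=\sum_{v,p,y}\epsilon^{v,p}_y\,\xi_y>0,\qquad
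 B=\sum_{v,p,y}\epsilon^{v,p}_y\,\dot\ell^v_y(z_p)<0.
\end{align}
For fixed $z_1,z_2$, regard $A$ and $B$ as linear forms on the real arrays with these zero sums. The form $A$ is nonzero. The inequalities \eqref{AB} define an open cone, which contains an integer point if it is non-empty. It is empty only when $B=cA$ for some $c\ge0$. So, if the claim fails, then for all $z_1,z_2$ there is $c\ge0$ with
\begin{align*}
 \dot\ell^v_y(z_p)-\dot\ell^v_0(z_p)=c\,\xi_y\qquad\text{for all }v,p,y.
\end{align*}
Fixing $z_2=0$ shows that the same $c$ serves for every $z_1$. Integration at $v=\hh$ gives \eqref{AC} with $\bdelta=c\,\bxi$, and $c>0$ because the model is not constant. At $v=\aw$, the identity $\dot\ell^\aw_y(z)=-\dot\ell^\hh_{\bar y}(-z)$ then gives $\xi_{L-1}-\xi_{\bar y}=\xi_y$. This is the excluded first case, so the claim holds.

\paragraph{The season.}
Fix $K\ge4$. Form $K$ groups of $m=\lfloor M/K\rfloor$ players, leaving fewer than $K$ spare players. Define $\bx^0\in\R^K$ by $x^0_1=-z_1$, $x^0_2=-z_2$ and $x^0_g=0$ for $g\ge3$. For each $z$, choose integers $n_y(z)$ with sum $m$ and $|n_y(z)-m\mfP^\hh_y(z)|\le1$.

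For distinct groups $g,g'$, start with $n_{y;g,g'}=n_y(x^0_g-x^0_{g'})$. Then, for $g\ge3$ and $p\in\{1,2\}$, add $g\lfloor\kappa m\rfloor\epsilon^{\hh,p}_y$ to $n_{y;g,p}$, and add $g\lfloor\kappa m\rfloor\epsilon^{\aw,p}_y$ to $n_{\bar y;p,g}$. Here $\kappa>0$ is a small constant chosen below. For small $\kappa$ and large $m$, these numbers are nonnegative, and they still sum over $y$ to $m$.

Label the players of each group by the residues modulo $m$. For each $g\ne g'$, partition the residues into sets of sizes $n_{y;g,g'}$. When player $t$ of group $g$ hosts player $t'$ of group $g'$, the host obtains $y$ if $t'-t$ belongs to the set indexed by $y$. In every remaining match, the host obtains $0$. A player of group $g\ge3$ then has the score
\begin{align}\label{group.score}
 C+g\lfloor\kappa m\rfloor A,
\end{align}
where $C$ is common to these groups. For large $m$, this increases strictly with $g$.

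Adding one to all labels preserves the season. Since the maximizer of \eqref{MAP} is unique, it takes a single value $\hat x_g$ on each group $g$. We may thus restrict \eqref{MAP} to group skills $\bx$ and spare players' skills $\bw$. After division by $m^2$, it has the form
\begin{align}\label{reduced}
 U(\bx,\bw)+\frac{\lfloor\kappa m\rfloor}{m}\sum_{g=3}^Kg\,W(x_g),
 \qquad W(x)=\sum_{v,p,y}\epsilon^{v,p}_y\,\ell^v_y(x-x_p).
\end{align}
Here $U$ is differentiable and symmetric in $x_3,\ldots,x_K$, and $W$ also depends on $x_1,x_2$.

\paragraph{Locating the estimate.}
The matches between different groups contribute
\begin{align*}
 J(\bx)=\sum_{g\ne g'}\sum_y\frac{n_{y;g,g'}}{m}\,\ell^\hh_y(x_g-x_{g'})
\end{align*}
to \eqref{reduced}, and the matches within groups contribute a constant. The prior and the spare players' matches contribute a nonpositive term, which is $O(1/m)$ at $(\bx^0,0)$. Consequently,
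\begin{align}\label{near.max}
 J(\hat\bx)\ge J(\bx^0)-O(1/m).
\end{align}
Let $J^0$ be obtained from $J$ by replacing $n_{y;g,g'}/m$ with $\mfP^\hh_y(x^0_g-x^0_{g'})$. Both functions are concave and unchanged by a common shift of the coordinates. By identifiability, $\bx^0$ is the only maximizer of $J^0$ on the hyperplane $x_1=x^0_1$.

Given $\eta>0$, there is therefore $\beta>0$ such that $J^0\le J^0(\bx^0)-2\beta$ on the sphere of radius $\eta$ about $\bx^0$ in that hyperplane. On the corresponding ball, $J-J^0=O(\kappa+1/m)$ uniformly. For a small enough fixed $\kappa$ and all large $m$, we get $J\le J(\bx^0)-\beta$ on the sphere, and by concavity also outside it. By \eqref{near.max}, for large $m$ a common shift brings $\hat\bx$ within $\eta$ of $\bx^0$.

The derivative $\dot W(x)$ is a continuous function of $(x-x_1,x-x_2)$, equal to $B<0$ at $(z_1,z_2)$. We choose $\eta$ so small that, at $(x_1,x_2)=(\hat x_1,\hat x_2)$, it is negative on an interval containing $\hat x_3,\ldots,\hat x_K$.

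\paragraph{The reversal.}
Let $g>g'\ge3$. Swapping $\hat x_g$ and $\hat x_{g'}$ leaves $U$ unchanged and cannot increase \eqref{reduced}. Hence $W(\hat x_g)\ge W(\hat x_{g'})$, so $\hat x_g\le\hat x_{g'}$. If the two were equal, the corresponding partial derivatives of $U$ would agree by symmetry. Subtracting the two first-order conditions would then give $(g-g')\dot W(\hat x_g)=0$, which is false.

Thus $\hat x_g<\hat x_{g'}$, while \eqref{group.score} orders these groups the other way. At least $\binom{K-2}{2}m^2$ pairs are reversed, so
\begin{align*}
 \liminf_{M\to\infty}\rho_M\ge\frac{(K-2)(K-3)}{K^2}.
\end{align*}
Letting $K\to\infty$ completes the proof. \qed

\end{document}
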